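# One Comparison per Person: Learning a Population of Preferences at Its Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each of $n$ people has a preference vector drawn from an unknown distribution on the unit ball of $\mathbb R^d$, and answers one binary comparison, which reveals on which side of a random hyperplane the vector lies. This is the random coefficients binary choice model, or equivalently a mixture of arbitrarily many linear classifiers. We prove that when the support has intrinsic dimension $m\in\{2,\dots,d\}$, the minimax risk in Wasserstein distance is of exact order $(d/n)^{1/(2m+1)}$, with constants that do not depend on $d$. Least squares over all distributions attains this rate, with no tuning and no knowledge of the support. The nonparametric maximum likelihood estimator, known to be consistent since 1998, attains it up to logarithmic factors in each fixed dimension. Choosing the comparisons adaptively cannot improve the exponent. For mixtures of $K$ classifiers, with no separation condition, we obtain the rate $K\sqrt{d/n}$ up to logarithmic factors.

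## 1 Introduction

This paper studies how well a population of preferences can be learned when each person is asked one question. Person $i$ has a latent vector $\theta_i\sim\mu$, where $\mu$ is an unknown distribution on the closed unit ball $\mathsf B\subseteq\mathbb R^d$. We observe independent pairs $(H_i,Y_i)$, $i=1,\dots,n$, where

$$H_i=\{x: w_i^{\mathsf T}x\ge b_i\},\qquad Y_i=\mathbb 1\{\theta_i\in H_i\},\tag{1}$$

and the halfspace $H_i$ is independent of $\theta_i$. The goal is to estimate $\mu$ in the Wasserstein distance $W_1$, which controls the population average of every Lipschitz function of the preferences at once.

If $w_i$ is the difference in features between two products and $b_i$ the difference in price, then (1) is the *random coefficients binary choice model*. If $H_i$ is bounded by the bisector of two items, it is the *ideal point model* of pairwise comparison. If $\mu$ has finitely many atoms, it is a *mixture of linear classifiers*.

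Two natural estimators are least squares and nonparametric maximum likelihood,

$$\hat\mu_{\rm LS}\in\arg\min_\nu\sum_{i=1}^n\big(Y_i-\nu(H_i)\big)^2,\qquad
\hat\mu_{\rm ML}\in\arg\max_\nu\prod_{i=1}^n\nu(H_i)^{Y_i}\nu(H_i^c)^{1-Y_i},\tag{2}$$

where $\nu$ ranges over all distributions on $\mathsf B$. Both criteria depend only on the masses of the cells of the hyperplane arrangement, so optimizers exist. Our results hold for any measurable choice of optimizer.

When $d=1$, this is the current status model, with its classical $n^{-1/3}$ rate (Groeneboom and Wellner, 1992). When $d\ge2$, Ichimura and Thompson (1998) proved that maximum likelihood is consistent. To our knowledge, its rate of convergence to $\mu$ has remained open, as has the best possible rate without smoothness assumptions. The question matters most when $d$ is large and the population varies along only a few, possibly nonlinear, degrees of freedom. Such a population has no density, and nothing in (2) visibly favors it.

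**Summary of contributions.** We establish the following.

- If $\mu$ lies on an unknown set of dimension $m>1$, least squares has risk $O((d/n)^{1/(2m+1)})$, with a constant free of $d$. The bound is stable when $\mu$ only lies near such a set (Theorem 1).
- Maximum likelihood has the same rate in $n$, up to logarithmic factors (Theorem 2).
- For $K$ atoms, least squares has risk $K\sqrt{d/n}$ up to logarithmic factors, with no conditions on the weights or locations (Theorem 3).
- We give matching lower bounds, and show that adaptive queries do not improve the exponent $1/(2m+1)$ (Theorem 4).

**Related work.** Gu and Koenker (2022) compute the maximum likelihood estimator through hyperplane arrangements. Fox et al. (2011) propose least squares on a fixed grid. Tatli et al. (2024) study the recovery of cell masses from one comparison per person. The closest rates are those of Gautier and Kitamura (2013) and Gautier and Le Pennec (2018), who use harmonic expansions to estimate an $s$-smooth density at the rate $n^{-s/(2s+2d+1)}$, in our notation and up to logarithms. Their results concern full-dimensional populations with $d$ fixed. Ge et al. (2026) show that one comparison does not identify preferences that range over a whole sphere. Model (1) avoids this through the usual normalization of the coefficient of $b_i$.

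For mixtures of $K$ homogeneous classifiers, Chen et al. (2022) give algorithms that are polynomial in $d$ but exponential in either $K$ or a separation parameter. Diakonikolas et al. (2023) give statistical query lower bounds. Our results concern sample size only.

General entropy bounds for mixture models (van de Geer, 1996) can be combined with comparisons between the energy and Wasserstein distances (Hertrich et al., 2024; Modeste and Dombry, 2024), but the exponents in both steps are set by $d$. Gerber et al. (2023) compare halfspace probabilities with total variation. When the $\theta_i$ are observed directly, Weed and Bach (2019) show that rates are governed by the intrinsic dimension.

At a technical level, we use the fact that a linear functional of a mixture of threshold neurons is maximized by a single neuron, as in the degree zero representer theorem of Paik et al. (2023). With a transport penalty added, this is the easy direction of the duality in Wasserstein robust optimization (Blanchet and Murthy, 2019). Random hierarchical partitions are a standard tool for transport distances (Charikar, 2002). Their link with the Laplace kernel appears in Balog et al. (2016), and the adaptation of random cuts to intrinsic dimension in Dasgupta and Freund (2008).

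## 2 Estimation from one halfspace query

Let $\Lambda_0$ be the law of $H=\{x:w^{\mathsf T}x\ge b\}$ when $(w,b)\sim N(0,I_{d+1})$. We assume that the law $\Lambda$ of the queries satisfies, for some $L\ge1$,

$$L^{-1}\Lambda_0\le\Lambda\le L\Lambda_0\quad\text{on the halfspaces whose boundary meets }\mathsf B.\tag{3}$$

The remaining halfspaces carry no information. Gaussian covariates give $L=1$. In fixed dimension, (3) allows any density bounded above and below on these halfspaces, including that of the bisector of two standard Gaussian items. Since the density of $b$ is at most $(2\pi)^{-1/2}$,

$$\Lambda_0(H\text{ separates }x\text{ from }y)\le\|x-y\|/\pi.\tag{4}$$

We measure the distance between response probabilities by

$$D(\mu,\nu)^2=\int\big(\mu(H)-\nu(H)\big)^2\,d\Lambda_0(H).$$

For a continuous cost $\varphi\ge0$, let $T_\varphi(\mu,\nu)$ be the infimum of $\int\varphi\,d\gamma$ over couplings $\gamma$ of $\mu$ and $\nu$. We write $T_p$ when $\varphi(x,y)=\|x-y\|^p$, so that $T_1=W_1$. Intrinsic dimension is understood in the sense of Assouad.

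**Definition 1.** A nonempty set $S\subseteq\mathsf B$ is an *$(m,A)$-set* if, for all $0<r\le R$, every closed ball of radius $R$ contains at most $A(R/r)^m$ points of $S$ at mutual distances greater than $r$. We put

$$\mathrm{err}_S(\mu)=\delta\log(4/\delta),\qquad\text{where }\delta=\int\mathrm{dist}(x,S)\,d\mu(x),$$

with $\mathrm{err}_S(\mu)=0$ when $\delta=0$.

Examples include compact $m$-dimensional $C^1$ manifolds and their finite unions. The ball $\mathsf B$ is a $(d,3^d)$-set, so the case $m=d$ places no restriction on $\mu$.

### 2.1 Response probabilities control the Wasserstein distance

The first ingredient is deterministic. Only one of the two distributions needs to be low-dimensional, which is essential because the estimators in (2) are unconstrained. The proof is in Appendix A.

**Proposition 1.** *Let $\mu,\nu$ be distributions on $\mathsf B$, write $D=D(\mu,\nu)$, and let $h\in(0,1]$.*

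*(a) Let $S$ be an $(m,A)$-set with $m\ge1$. Put $\omega_m(h)=h^{(1-m)/2}$ for $m>1$, and $\omega_1(h)=\log(2/h)$. Then, for a constant $C$ depending only on $m,A$,*

$$W_1(\mu,\nu)\le C\big(\mathrm{err}_S(\mu)+h+\omega_m(h)D\big).\tag{5}$$

*(b) If $\mu$ has at most $K$ atoms, then, for a universal constant $C$,*

$$W_1(\mu,\nu)\le C\log(2K)\sqrt K\,D,\qquad
T_{1/2}(\mu,\nu)\le C\sqrt{\log(2K)}\,\big(\sqrt h+\log(2/h)\sqrt K\,D\big).\tag{6}$$

### 2.2 The noise is witnessed by a single classifier

The second ingredient runs in the opposite direction, and bounds $D$ in terms of a transport cost. Let $\epsilon_1,\dots,\epsilon_n$ be independent random signs, and define

$$\xi(x)=\frac1n\sum_{i=1}^n\epsilon_i\mathbb 1\{x\in H_i\}.$$

The next lemma replaces a supremum over all distributions by a supremum over one point. Its proof is short, and we give it here. Throughout, suprema are of Borel functions over Polish spaces, and hence are universally measurable.

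**Lemma 1.** *For every $\mu$ and every continuous cost $\varphi\ge0$,*

$$\frac1{4L}\,\mathbb E D(\mu,\hat\mu_{\rm LS})^2\le\mathbb E\,T_\varphi(\mu,\hat\mu_{\rm LS})+\int\mathbb E\sup_{y\in\mathsf B}\big\{\xi(y)-\xi(x)-\varphi(x,y)\big\}\,d\mu(x).$$

*Proof.* Let $f_\nu(H,Y)=(Y-\nu(H))^2-(Y-\mu(H))^2$, and write $P,P_n$ for population and empirical means. We have $Pf_\nu\ge D(\mu,\nu)^2/L$ by (3), and $P_nf_{\hat\mu_{\rm LS}}\le0$. Therefore

$$\begin{aligned}
\tfrac1L\mathbb ED(\mu,\hat\mu_{\rm LS})^2-4\,\mathbb ET_\varphi(\mu,\hat\mu_{\rm LS})
&\le\mathbb E\sup_\nu\big\{(P-P_n)f_\nu-4T_\varphi(\mu,\nu)\big\}\\
&\le\mathbb E\sup_\nu\Big\{\frac2n\sum_i\epsilon_if_\nu(H_i,Y_i)-4T_\varphi(\mu,\nu)\Big\}\\
&\le4\,\mathbb E\sup_\nu\Big\{\int\xi\,d(\nu-\mu)-T_\varphi(\mu,\nu)\Big\}.
\end{aligned}$$

The second step is symmetrization. The third is contraction (Fact 2 in Appendix E), as $f_\nu(H,Y)$ is a 2-Lipschitz function of $(\nu-\mu)(H)$. The last supremum equals the supremum of $\int\{\xi(y)-\xi(x)-\varphi(x,y)\}\,d\gamma$ over all $\gamma$ with first marginal $\mu$. Bounding the integrand by its supremum over $y$ completes the proof. ∎

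The point $x$ in Lemma 1 is averaged over $\mu$, so no union bound over the support is needed. This is what keeps logarithms out of the final rate. A chaining argument around a fixed $x$, given in Appendix B, now yields the following.

**Proposition 2.** *Let $n\ge d$, $\beta=d/n$ and $\lambda=\log(e/\beta)$. There is a constant $C$ depending only on $L$ such that, for every $\mu$ and every $h\ge\beta^{1/3}$,*

$$\mathbb ED(\mu,\hat\mu_{\rm LS})^2\le C\sqrt{\beta/h}\,\big(h+\mathbb EW_1(\mu,\hat\mu_{\rm LS})\big),\tag{7}$$

$$\mathbb ED(\mu,\hat\mu_{\rm LS})^2\le C\sqrt{\beta\lambda}\;\mathbb ET_{1/2}(\mu,\hat\mu_{\rm LS})+C\beta\lambda^3.\tag{8}$$

## 3 Rates of convergence

The two propositions combine to give our main result.

**Theorem 1.** *Fix $m>1$ and $A\ge1$. There is a constant $C$ depending only on $m,A,L$ such that, for all $n\ge d$, all distributions $\mu$ on $\mathsf B$, and all $(m,A)$-sets $S$,*

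$$\mathbb EW_1(\mu,\hat\mu_{\rm LS})\le C\Big[\mathrm{err}_S(\mu)+\Big(\frac dn\Big)^{1/(2m+1)}\Big].$$

*For $m=1$, the same holds with $(d/n)\log^4(en/d)$ in place of $d/n$.*

*Proof.* Write $\bar W=\mathbb EW_1(\mu,\hat\mu_{\rm LS})$. For $m>1$, take $h=\beta^{1/(2m+1)}$, so that $\sqrt{\beta/h}=h^m$. Then (5), Jensen's inequality and (7) give

$$\bar W\le C\Big(\mathrm{err}_S(\mu)+h+\sqrt{h(h+\bar W)}\Big).\tag{9}$$

Solving for $\bar W$ proves the claim. For $m=1$, take $h=(\beta\lambda^4)^{1/3}$. If $h>1$ the claim is trivial. Otherwise $\omega_1(h)(\beta/h)^{1/4}\le C\sqrt h$, and (9) holds again. ∎

The log-likelihood is not Lipschitz near response probabilities 0 and 1, so Lemma 1 does not apply to it. In Appendix C we prove a substitute for (7) by sparsifying the optimal transport plan.

**Theorem 2.** *Fix $m>1$ and $A\ge1$. There is a constant $C$ depending only on $m,A,L,d$ such that, for all $n\ge2$, all $\mu$, and all $(m,A)$-sets $S$,*

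$$\mathbb EW_1(\mu,\hat\mu_{\rm ML})\le C\Big[\mathrm{err}_S(\mu)+\Big(\frac{\log^8n}n\Big)^{1/(2m+1)}\Big].$$

*For $m=1$, the same holds with $\log^{12}n$ in place of $\log^8n$.*

Taking $S=\mathsf B$ shows that maximum likelihood converges at the rate $n^{-1/(2d+1)}$, up to logarithms, uniformly over all populations.

Least squares also adapts to finite mixtures.

**Theorem 3.** *If $\mu$ has at most $K$ atoms and $n\ge d$, then, for a constant $C$ depending only on $L$,*

$$\mathbb EW_1(\mu,\hat\mu_{\rm LS})\le CK\sqrt{d/n}\,\log^3(en/d).$$

*Proof.* We may assume $K\sqrt\beta\le1$, so that $\log(2K)\le\lambda$. Substituting the second bound in (6), with $h=\beta$, into (8) gives

$$\mathbb ED^2\le C\lambda^2\sqrt{K\beta\,\mathbb ED^2}+C\beta\lambda^3.$$

Hence $\mathbb ED^2\le CK\beta\lambda^4$. The first bound in (6) completes the proof. ∎

Thus the exponent of $n$ does not deteriorate with $K$. By contrast, the minimax rate for unseparated Gaussian location mixtures is $n^{-1/(4K-2)}$ (Heinrich and Kahn, 2018).

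Our last result gives the lower bounds. Its proof is in Appendix D.

**Theorem 4.** *Let $1\le m\le d\le n$ be integers. Let $\mathcal M$ be the class of distributions supported on some $(m,A)$-set, where $A$ exceeds a constant depending only on $m$. Infima below are over all estimators.*

*(a) For a constant $c>0$ depending only on $m,L$,*

$$\inf_{\hat\mu}\sup_{\mu\in\mathcal M}\mathbb EW_1(\mu,\hat\mu)\ge c\,(d/n)^{1/(2m+1)}.$$

*(b) If each $H_i$ may instead be any randomized function of the earlier queries and answers, the minimax risk over $\mathcal M$ is still at least $c\,n^{-1/(2m+1)}$, where $c>0$ depends only on $m$.*

*(c) Suppose that $\min\{d,K/4\}\ge\lceil\log_2n\rceil$, that $K^2d\le n$, and that $n$ exceeds a constant depending only on $L$. Under (3), the minimax risk over distributions with at most $K$ atoms is at least $cK\sqrt{d/n}/\log n$, where $c>0$ depends only on $L$.*

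For every integer $m\ge2$, Theorems 1 and 4 show that of order $d\,\alpha^{-(2m+1)}$ people are necessary and sufficient for small Wasserstein error $\alpha$.

## 4 Discussion

We determined the minimax rate for learning a population from one halfspace query per person. The intrinsic dimension sets the exponent, the ambient dimension enters the sample size linearly, and least squares needs no regularization beyond the constraint that $\nu$ be a probability distribution.

Some gaps remain. We lose logarithmic factors for curves, for finite mixtures and for maximum likelihood, and we do not track the dependence on $d$ for the last of these. Adaptive queries cannot change the exponent, but they may improve the dependence on $d$. Finally, solving (2) directly involves up to $O(n^d)$ cells, so our high-dimensional guarantees are statistical rather than computational.

## A Proof of Proposition 1

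We construct nested random partitions whose cell masses are controlled by $D$. We then approximate a test function by functions that are constant on cells.

### A.1 The random partitions

Let $a(x)=(1+\|x\|^2)^{-1/2}$, and let $\tilde x=a(x)(x,1)$, a unit vector in $\mathbb R^{d+1}$. For $x,y\in\mathsf B$, define $u=\tilde x^{\mathsf T}\tilde y$ and $\sigma(x,y)=\sqrt{1-u^2}$. Expanding gives

$$\sigma(x,y)^2=\frac{\|x-y\|^2+\|x\|^2\|y\|^2-(x^{\mathsf T}y)^2}{(1+\|x\|^2)(1+\|y\|^2)}.$$

Since $0\le\|x\|^2\|y\|^2-(x^{\mathsf T}y)^2\le\|x\|^2\|x-y\|^2$, we have

$$\|x-y\|/2\le\sigma(x,y)\le\|x-y\|.$$

Moreover, $\sigma(x,y)=\|\Phi(x)-\Phi(y)\|_F$ for $\Phi(x)=\tilde x\tilde x^{\mathsf T}/\sqrt2$.

A *cut* is a set $\{x\in\mathsf B:\langle G,\Phi(x)\rangle\ge s\}$. Let $\Xi$ be the finite measure on cuts under which $G$ is a standard Gaussian matrix and $s$ follows $\sqrt{\pi/2}$ times Lebesgue measure on $[-\|G\|_F,\|G\|_F]$. For finite $E\subseteq\mathsf B$,

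$$\Xi(\text{cuts that split }E)=\sqrt{\pi/2}\;\mathbb E\max_{x,y\in E}\langle G,\Phi(x)-\Phi(y)\rangle.\tag{10}$$

In particular, the cuts separating $x$ from $y$ have measure $\sigma(x,y)$.

Let cuts arrive over time as a Poisson process with intensity $\Xi\otimes\text{Lebesgue}$. Put $t_j=2^{-j}$. For $j\ge0$, let $\mathcal P_j$ be the partition of $\mathsf B$ generated by the cuts arriving before time $1/t_j$, and let $\mathcal P_{-1}=\{\mathsf B\}$. For $j\ge0$, two points share a cell of $\mathcal P_j$ with probability $e^{-\sigma(x,y)/t_j}$.

Write $\Delta=\nu-\mu$, and let $\tilde\mu,\tilde\nu,\tilde\Delta$ denote $\mu,\nu,\Delta$ multiplied by the function $a$.

**Lemma 2.** *We have $\tilde\Delta(\mathsf B)^2\le2\pi D^2$, and $\mathbb E\sum_{Q\in\mathcal P_j}\tilde\Delta(Q)^2\le6\pi D^2/t_j$ for all $j\ge0$.*

*Proof.* The Gaussian orthant formula gives $\Lambda_0(x,y\in H)=\frac14+\frac1{2\pi}\arcsin u$. As $\Delta(\mathsf B)=0$,

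$$2\pi D^2=\sum_{k\ge0}c_k\iint u^{2k+1}\,d\Delta\,d\Delta,\qquad c_k=\binom{2k}k\frac{4^{-k}}{2k+1}.$$

The kernel $u^{2k+1}-a(x)a(y)u^{2k}=a(x)a(y)(x^{\mathsf T}y)u^{2k}$ is positive semidefinite. Hence

$$2\pi D^2\ge\sum_{k\ge0}c_kU_k,\qquad U_k=\iint u^{2k}\,d\tilde\Delta\,d\tilde\Delta\ge0.$$

The term $k=0$ gives the first claim. For the second, the Laplace transform of the Lévy distribution gives, for $0<t\le1$,

$$e^{-\sigma/t}=\int_0^\infty e^{-s(1-u^2)}\frac{e^{-1/(4t^2s)}}{2\sqrt\pi\,t\,s^{3/2}}\,ds=\sum_{k\ge0}c_k'u^{2k}.$$

Here $c_0'=e^{-1/t}\le c_0/t$. For $k\ge1$, dropping the factor $e^{-1/(4t^2s)}$ shows that

$$0\le c_k'\le\frac{\Gamma(k-1/2)}{2\sqrt\pi\,t\,k!}=\frac1t\binom{2k}k\frac{4^{-k}}{2k-1}\le\frac{3c_k}t.$$

With $t=t_j$, the expectation in the lemma equals $\iint e^{-\sigma/t}\,d\tilde\Delta\,d\tilde\Delta=\sum_kc_k'U_k$, and the claim follows. ∎

### A.2 Cells that meet a low-dimensional set

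Fix a finite nonempty set $Z\subseteq\mathsf B$, and call a cell *occupied* if it meets $Z$. Let $R_j(x)$ be the largest distance from $x$ to a point of $Z$ in the same cell of $\mathcal P_j$, with $R_j(x)=0$ if that cell is unoccupied. For $Q\in\mathcal P_j$, let $Q^\uparrow\in\mathcal P_{j-1}$ be its parent.

**Lemma 3.** *We have $\mathbb ER_j(x)^2\le(\kappa t_j)^2$ for all $x\in\mathsf B$ and $j\ge-1$, and*

$$\mathbb E\sum_{Q\in\mathcal P_j\ \mathrm{occupied}}\Big[1+\frac{\mathrm{diam}(Z\cap Q^\uparrow)^2}{(\kappa t_j)^2}\Big]\le N_j\quad\text{for all }j\ge0,\tag{11}$$

*with the following values. If $Z$ is an $(m,A)$-set, then $\kappa=C$ and $N_j=Ct_j^{-m}$, where $C$ depends only on $m,A$. If $|Z|\le K$, then $\kappa=C\log(2K)$ and $N_j=17K$, where $C$ is universal. In both cases $\kappa\ge1$.*

*Proof.* Always $R_{-1}\le2=t_{-1}$. Also, $\mathrm{diam}(Z\cap Q^\uparrow)\le2R_{j-1}(z)$ for any $z\in Z\cap Q$.

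**Case $|Z|\le K$.** For $j\ge0$, a union bound gives $\mathbb P(R_j(x)>\rho)\le Ke^{-\rho/(2t_j)}$, which implies the first claim. Choosing one point of $Z$ in each occupied cell then bounds (11) by $K(1+16)$.

**Case of an $(m,A)$-set.** Write $Z(z,r)=\{z'\in Z:\|z'-z\|\le r\}$ for $z\in Z$. By (10) and Dudley's entropy bound, the cuts that split $Z(z,r)$ have measure at most

$$C\int_0^r\sqrt{\log\big(A(r/s)^m\big)}\,ds\le C_1r,$$

where $C_1\ge1$ depends only on $m,A$.

Let $j\ge0$, and let $E$ be either a singleton $\{x\}\subseteq\mathsf B$ or a set $Z(x,t_j)$. For $\rho\ge8C_1t_j$, cover the shell $\{z\in Z:\rho<\|z-x\|\le2\rho\}$ by at most $A(16C_1)^m$ sets $E'=Z(z,\rho/(8C_1))$, with centers $z$ in the shell. A cut that separates $x$ from $z$, and splits neither $E$ nor $E'$, separates $E$ from $E'$. Such cuts have measure at least

$$\rho/2-C_1t_j-\rho/8\ge\rho/4.$$

A union bound over the sets $E'$, and over the shells at radii $\rho,2\rho,4\rho,\dots$, gives

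$$\mathbb P\Big(\max_{y\in E}R_j(y)>\rho+t_j\Big)\le Ce^{-\rho/(4t_j)}.$$

Thus $\mathbb E\max_{y\in E}R_j(y)^4\le Ct_j^4$, which includes the first claim.

For (11), cover $Z$ by at most $At_j^{-m}$ sets $E=Z(z,t_j)$. Each meets at most $2^X$ cells of $\mathcal P_j$, where $X$ counts the cuts that split it before time $1/t_j$. This variable is Poisson with mean at most $C_1$, so $\mathbb E4^X\le e^{3C_1}$. By Cauchy–Schwarz and the fourth moment bound at level $j-1$, the cells meeting $E$ contribute at most a constant to (11). ∎

### A.3 Approximation of a test function

Let $p\in\{1/2,1\}$. By Kantorovich–Rubinstein duality, $T_p(\mu,\nu)$ is the supremum of $\int f\,d\Delta$ over functions with $|f(x)-f(y)|\le\|x-y\|^p$ and $f(0)=0$. Fix such an $f$ and set $g=f/a$. Then $\int f\,d\Delta=\int g\,d\tilde\Delta$, with $|g|\le\sqrt2$ and $|g(x)-g(y)|\le4\|x-y\|^p$.

Order the points of $Z$. Let $\Pi_j(x)$ be the first point of $Z$ in the cell of $\mathcal P_j$ containing $x$, or $\Pi_{j-1}(x)$ if that cell is unoccupied. For any $J\ge0$,

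$$g=g\circ\Pi_{-1}+\sum_{j=0}^J(g\circ\Pi_j-g\circ\Pi_{j-1})+(g-g\circ\Pi_J).$$

We integrate against $\tilde\Delta$ and take expectations over the partitions. The first term is constant, and contributes at most $CD$ by Lemma 2.

The $j$th increment vanishes on unoccupied cells of $\mathcal P_j$. On an occupied cell $Q$, it is a constant of size at most $4\,\mathrm{diam}(Z\cap Q^\uparrow)^p$. By Cauchy–Schwarz, Lemma 2, (11), and the inequality $s^{2p}\le1+s^2$, it contributes at most

$$C(\kappa t_j)^pD\sqrt{N_j/t_j}.$$

For the last term, let $O_j$ be the union of the unoccupied cells of $\mathcal P_j$. Considering the last level at which the cell of $x$ is occupied, we see that

$$\|x-\Pi_J(x)\|^p\le R_J(x)^p+\sum_{j=0}^JR_{j-1}(x)^p\,\mathbb 1\{x\in O_j\}.$$

Adding cuts can only decrease $R_{j-1}(x)$ and increase $\mathbb 1\{x\in O_j\}$. So Fact 3 and Lemma 3 give

$$\mathbb E\|x-\Pi_J(x)\|^p\le2\kappa^p\Big(t_J^p+\sum_{j=0}^Jt_j^p\,\mathbb P(x\in O_j)\Big).$$

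We integrate this against $\tilde\mu+\tilde\nu$. Let $\delta_Z=\int\mathrm{dist}(x,Z)\,d\mu$. A point in $O_j$ has been separated from its nearest neighbor in $Z$, so

$$\mathbb E\tilde\mu(O_j)\le\min\{1,\delta_Z/t_j\}.$$

Further, $\tilde\nu(O_j)-\tilde\mu(O_j)=\tilde\Delta(\mathsf B)-\sum_{Q\ \rm occupied}\tilde\Delta(Q)$. By Lemma 2 and (11), its expected absolute value is at most $CD\sqrt{N_j/t_j}$. Altogether,

$$T_p(\mu,\nu)\le C\kappa^p\Big[t_J^p+\sum_{j=0}^Jt_j^p\Big(\min\{1,\delta_Z/t_j\}+D\sqrt{N_j/t_j}\Big)\Big].\tag{12}$$

Choose $J$ with $h/2<t_J\le h$. For part (a), take $p=1$ and let $Z\subseteq S$ be a finite $h^2$-net of $S$. Then $\delta_Z\le\delta+h^2$, and

$$\sum_{j=0}^J\min\{t_j,\delta_Z\}\le C\big(\mathrm{err}_S(\mu)+h\big),\qquad\sum_{j=0}^Jt_j^{(1-m)/2}\le C\omega_m(h).$$

This proves (5). For part (b), let $Z$ be the support of $\mu$, so that $\delta_Z=0$. Taking $p=1/2$ in (12) gives the second bound in (6). Taking $p=1$ and letting $J\to\infty$ gives the first. ∎

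## B Proof of Proposition 2

Constants in this section depend only on $L$. Fix $x\in\mathsf B$ and define

$$X_r=\sup\{|\xi(y)-\xi(x)|:y\in\mathsf B,\ \|y-x\|\le r\}.$$

**Lemma 4.** *For all $r>0$ and $s\ge1$, with probability at least $1-e^{-s}$,*

$$X_r\le C\big(\sqrt{\beta rs}+\beta\lambda^2s\big).$$

*Proof.* We may assume $r\le2$. We first control very short increments. By Sauer's lemma, the sets $\{H:H\text{ separates }y\text{ from }y'\}$, indexed by $y,y'\in\mathsf B$, have shatter coefficient at most $(2en/(d+1))^{2(d+1)}\le e^{Cd\lambda}$ on $2n$ points. The increment $|\xi(y)-\xi(y')|$ is at most the empirical frequency of this set. Hence Fact 1 and (4) show that, with probability at least $1-e^{-s}/2$,

$$\sup_{\|y-y'\|\le\beta}|\xi(y)-\xi(y')|\le C\beta\lambda s.\tag{13}$$

This suffices if $r\le\beta$.

Otherwise, let $k_*=\lceil\log_2(r/\beta)\rceil\le C\lambda$. Put $\mathcal N_0=\{x\}$. For $1\le k\le k_*$, let $\mathcal N_k$ be a $2^{-k}r$-net of $\{y\in\mathsf B:\|y-x\|\le r\}$ with at most $(3\cdot2^k)^d$ points. Link each point of $\mathcal N_k$ to a nearest point of $\mathcal N_{k-1}$.

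The increment of $\xi$ along such a link is an average of $n$ independent centered variables, each bounded by 1 and with variance at most $L2^{-k}r$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-s}/2$, every link at every level $k$ has increment at most

$$C\big(\sqrt{2^{-k}r\beta ks}+\beta ks\big).$$

Summing over $k\le k_*$ and adding (13) proves the lemma. ∎

**Proof of (7).** For $r\ge\beta^{1/3}$ we have $\beta\lambda^2\le C\sqrt{\beta r}$, so Lemma 4 gives $\mathbb EX_r^4\le C(\beta r)^2$. Take $\varphi(x,y)=\sqrt{\beta/h}\,\|x-y\|$. Splitting into dyadic shells around $x$, and using $(X-a)_+\le X^4/a^3$,

$$\begin{aligned}
\mathbb E\sup_y\{\xi(y)-\xi(x)-\varphi(x,y)\}
&\le\mathbb EX_h+\sum_{k\ge1}\mathbb E\big(X_{2^kh}-2^{k-1}\sqrt{\beta h}\big)_+\\
&\le C\sqrt{\beta h}\,\Big(1+\sum_{k\ge1}2^{-k}\Big).
\end{aligned}$$

Lemma 1 now gives (7).

**Proof of (8).** Apply Lemma 4 with $s=2\lambda$ at the $O(\lambda)$ radii $r=2^k\beta\le4$, $k\ge0$. With probability at least $1-C\beta$,

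$$\xi(y)-\xi(x)\le C\sqrt{\beta\lambda\|x-y\|}+C\beta\lambda^3\quad\text{for all }y\in\mathsf B.$$

The left side never exceeds 1. Lemma 1, with $\varphi$ equal to the first term on the right, gives (8). ∎

## C Proof of Theorem 2

Constants in this section may depend on $d$ and $L$. Identify the $i$th observation with whichever of $H_i,H_i^c$ contains $\theta_i$. Under $\nu$, it has density $H\mapsto\nu(H)$ with respect to $\bar\Lambda$, the sum of $\Lambda$ and its image under complementation. For $W\in(0,2]$, define

$$\mathcal F_W=\Big\{H\mapsto\tfrac12\big(\mu(H)+\nu(H)\big):W_1(\mu,\nu)\le W\Big\}.$$

Let $N_{[\,]}(\varepsilon,\mathcal F_W)$ be the smallest number of brackets $[f_-,f_+]$ with $\int(\sqrt{f_+}-\sqrt{f_-})^2\,d\bar\Lambda\le\varepsilon^2$ needed to cover $\mathcal F_W$.

### C.1 Bracketing number of a Wasserstein ball

**Lemma 5.** *If $0<\varepsilon\le1/2$ and $\varepsilon^2\le W$, then $\log N_{[\,]}(\varepsilon,\mathcal F_W)\le CW\varepsilon^{-2}\log^6(1/\varepsilon)$.*

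*Proof.* We apply Maurey's sampling argument to the transport plan, one length scale at a time.

**Sparsifying the plan.** Put $r_j=2^{1-j}$ and $J=\lceil\log_2(2/W)\rceil$. Given $\nu$, split an optimal coupling into pieces $\gamma_0,\dots,\gamma_J$. The piece $\gamma_j$ lives on $r_{j+1}<\|x-y\|\le r_j$ for $j<J$, and $\gamma_J$ lives on $\|x-y\|\le r_J$. Then

$$\nu(H)=\mu(H)+\sum_{j=0}^J\big[\gamma_j(H^c\times H)-\gamma_j(H\times H^c)\big].\tag{14}$$

The mass of $\gamma_j$ is at most $a_j=2W/r_j$. Add an atom at $(0,0)$ to make it exactly $a_j$. This does not affect (14).

Fix an integer $M\ge3$. The sets $E=H\times H^c$, with $H$ an open or closed halfspace, form a VC class. By Fact 1, there is a measure $\gamma_j'$ made of $M$ atoms of mass $a_j/M$ such that

$$\Big|\sqrt{\gamma_j'(E)}-\sqrt{\gamma_j(E)}\Big|\le\sqrt{\phi_j}\quad\text{for all such }E,\qquad\phi_j=\frac{Ca_j\log M}M.$$

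Round the $2M(J+1)$ points appearing in these atoms to a $\zeta$-net of $\mathsf B$. Group the measures $\nu$ according to the resulting list. There are at most $(3/\zeta)^{2dM(J+1)}$ groups, and we construct one bracket for each.

**Constructing the bracket.** Fix a group and a member $\nu^0$ of it, with pieces $\gamma_j^0$. Put $q(H)=\mu(H)+\nu^0(H)$. If the boundary of $H$ misses $\mathsf B$, all densities agree at $H$ and we use a bracket of width zero. Otherwise, if the boundary passes within $\zeta$ of a listed point, we use $[0,1]$. Under $\Lambda_0$, the offset $b/\|w\|$ has a bounded density given the direction of $w$, so these halfspaces have measure at most $CM(J+1)\zeta$.

For any other $H$, let $E$ be $H\times H^c$ or $H^c\times H$. The value $\gamma_j'(E)$ is the same throughout the group, so

$$\Big|\sqrt{\gamma_j(E)}-\sqrt{\gamma_j^0(E)}\Big|\le2\sqrt{\phi_j}.$$

Let $V_j(H)$ be the $\mu$-mass within distance $r_j$ of the boundary of $H$. Both $\gamma_j(E)$ and $\gamma_j^0(E)$ are at most $V_j$, and $\gamma_j^0(E)\le q$. Hence

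$$|\gamma_j(E)-\gamma_j^0(E)|\le4e_j,\qquad e_j=\min\Big\{\sqrt{\phi_jq}+\phi_j,\ \sqrt{\phi_jV_j},\ V_j\Big\}.$$

With $e=\sum_je_j$, (14) shows that $f_-=(q-8e)_+/2$ and $f_+=(q+8e)/2$ bracket the group.

**Bounding its width.** With the convention $0/0=0$,

$$\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\frac{Ce^2}{q+e}\le C(J+1)\sum_j\frac{e_j^2}{q+e_j}\le C(J+1)\sum_j\frac{\phi_jV_j}{V_j+q+\phi_j}.$$

For the last step, the three entries in the definition of $e_j$ bound $e_j^2/(q+e_j)$ by $4\phi_j$, $\phi_jV_j/q$ and $V_j$, respectively.

Fix a unit normal $v$, let $H$ be $\{v^{\mathsf T}x\ge s\}$ or $\{v^{\mathsf T}x>s\}$, and put $G(s)=\mu(v^{\mathsf T}x\ge s)$. For almost every $s$, we have $V_j=G(s-r_j)-G(s+r_j)$ and $V_j+q\ge G(s-r_j)$. Using $1-z\le\log(1/z)$,

$$\int\frac{V_j}{V_j+q+\phi_j}\,ds\le\int\log\frac{G(s-r_j)+\phi_j}{G(s+r_j)+\phi_j}\,ds=2r_j\log(1+1/\phi_j).$$

Since $a_jr_j=2W$ and $\phi_j\ge W/M$, the squared width of the bracket is at most

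$$C(J+1)^2\,\frac{W\log M}M\,\log(1+M/W)+CM(J+1)\zeta.$$

Put $\ell=\log(1/\varepsilon)$, so that $J+1\le C\ell$. Take $M=\lceil C'W\varepsilon^{-2}\ell^4\rceil$ and $\zeta=\varepsilon^2/(C'M(J+1))$, for a large constant $C'$. The squared width is then at most $\varepsilon^2$, and the logarithm of the number of groups is at most $CM\ell^2$. ∎

### C.2 Completing the proof

We may assume that $n$ is large. Let $\bar p$ be the density $H\mapsto\frac12(\mu(H)+\hat\mu_{\rm ML}(H))$. By the arithmetic–geometric mean inequality, its likelihood is at least that of $\mu$.

For each dyadic $W\in[n^{-1/2},2]$, apply Fact 4 to $\mathcal F_W$ with $\varepsilon^2=C_2\sqrt{W/n}\,\log^4n$. Here $\varepsilon^2/W\to0$ uniformly in $W$, so Lemma 5 applies throughout the entropy integral and bounds it by $C\sqrt W\log^4n$. The hypothesis of Fact 4 therefore holds once $C_2$ is large. The failure probability is at most $4e^{-cn^{1/4}}$ for each $W$.

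Since $|\sqrt s-\sqrt t|\ge|s-t|/2$ on $[0,1]$, we also have

$$\int\big(\sqrt{\bar p(H)}-\sqrt{\mu(H)}\big)^2\,d\bar\Lambda\ge\frac{D(\mu,\hat\mu_{\rm ML})^2}{8L}.$$

Take a union bound over $W$, and use the smallest such $W$ that is at least $W_1(\mu,\hat\mu_{\rm ML})$. With $\beta'=(\log^8n)/n$, we obtain with probability at least $1-C/n$ that

$$D(\mu,\hat\mu_{\rm ML})^2\le C\sqrt{\beta'\big(W_1(\mu,\hat\mu_{\rm ML})+n^{-1/2}\big)}.$$

For $h\ge n^{-1/2}$, the right side is at most $C\sqrt{\beta'/h}\,(h+W_1(\mu,\hat\mu_{\rm ML}))$. As $D\le1$, it follows that (7) holds for $\hat\mu_{\rm ML}$, with $\beta'$ in place of $\beta$. The proof of Theorem 1 now applies, with $h=(\beta')^{1/(2m+1)}$ for $m>1$ and $h=(\beta'\log^4n)^{1/3}$ for $m=1$. ∎

## D Proof of Theorem 4

### D.1 A family of populations

Let $M\le d$, $t\in(0,1/4]$ and $\eta\in(0,1/2]$. Choose $z_1,\dots,z_N\in\mathbb R^M\subseteq\mathbb R^d$ with $\|z_j\|_1\le1/2$ and mutual distances at least $4t$. Let $\mu_0$ be uniform on the signed basis vectors $\pm\mathbf e_1,\dots,\pm\mathbf e_M$. For unit vectors $V=(v_1,\dots,v_N)$, define

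$$\mu_V=(1-\eta)\mu_0+\frac\eta N\sum_{j=1}^N\delta_{z_j+tv_j}.$$

The map $F(x)=\min\{\|x\|,(2t-\|x\|)_+\}\,x/\|x\|$, with $F(0)=0$, is 1-Lipschitz. Its translates $F(\cdot-z_j)$ vanish outside disjoint open balls, and $\int F(x-z_j)\,d\mu_V=\eta tv_j/N$. For any estimator $\hat\mu$, duality therefore gives

$$W_1(\mu_V,\hat\mu)\ge\frac{\eta t}N\sum_{j=1}^N\|\hat v_j-v_j\|,\qquad\hat v_j=\frac N{\eta t}\int F(x-z_j)\,d\hat\mu(x).\tag{15}$$

**Lemma 6.** *Let the $v_j$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. Under (3), the mutual information $I$ between $V$ and the data satisfies*

$$I\le CLn\Big[\frac{M\eta^2t}N+\frac{t^{(M+1)/2}}N+e^{-1/(16t)}\Big]$$

*for a universal constant $C$. If $I\le Nd/3$, then every estimator has $\mathbb EW_1(\mu_V,\hat\mu)\ge\eta t/10$.*

*Proof.* Let $\iota(H)$ be the mutual information between $V$ and the answer to a fixed query $H$. It vanishes when the boundary of $H$ misses $\mathsf B$. The observations are independent given $V$, so $I\le Ln\int\iota\,d\Lambda_0$.

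Put $q_j=\mathbb P(z_j+tv_j\in H)$ and $\bar p=\mathbb E\mu_V(H)$. Bounding information by the $\chi^2$ divergence, and by the binary entropy $h_2$, gives

$$\iota(H)\le\frac{\eta^2}{N^2}\cdot\frac{\sum_jq_j(1-q_j)}{\bar p(1-\bar p)},\qquad\iota(H)\le h_2(\bar p)\le2\sqrt{\bar p}.$$

**Case $|b|<\max_{l\le M}|w_l|$.** Both $H$ and $H^c$ contain an atom of $\mu_0$, so $\bar p(1-\bar p)\ge1/(8M)$. The quantity $2q_j(1-q_j)$ is the probability that $H$ separates two independent copies of $z_j+tv_j$. Its integral is at most $t$ by (4). This gives the first term.

**Case $|b|>\max_{l\le M}|w_l|$.** By symmetry, assume $b>0$. Then $\mu_0(H)=0$ and $\bar p=(\eta/N)\sum_jq_j\le1/2$, so $\iota(H)\le1/N$. The halfspaces in this case with $b\le\sqrt t$ have probability at most $t^{(M+1)/2}$, which gives the second term.

If $b>\sqrt t$, then, because $w^{\mathsf T}z_j\le b/2$, the event $z_j+tv_j\in H$ forces $w^{\mathsf T}v_j>1/(2\sqrt t)$. So $\bar p$ integrates to at most $e^{-1/(8t)}$ over these halfspaces. The bound $\iota\le2\sqrt{\bar p}$ and Cauchy–Schwarz give the third term.

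Finally, let $\bar e$ be the expected fraction of the $Nd$ coordinates of $V$ whose sign is not matched by $(\hat v_j)$. If a fraction $e$ of the signs of $v_j$ are missed, then $\|\hat v_j-v_j\|\ge\sqrt e\ge e$. Thus (15) gives $\mathbb EW_1\ge\eta t\bar e$. Fano's inequality for independent bits gives $I\ge Nd(\log2-h_2(\bar e))$. Hence $I\le Nd/3$ implies $\bar e\ge1/10$. ∎

### D.2 The three lower bounds

**Part (a).** Take $M=m$ and $\eta=1/2$. Let the $z_j$ be the points of $4t\mathbb Z^m$ in $[-\frac1{2m},\frac1{2m}]^m$, so that $N\asymp t^{-m}$. The map $z_j\mapsto z_j+tv_j$ changes distances by factors between $1/2$ and $3/2$. Hence every $\mu_V$ belongs to $\mathcal M$ once $A$ exceeds a constant depending on $m$.

Lemma 6 gives $I\le Cnt^{m+1}$. This is at most $Nd/3$ for $t=c(d/n)^{1/(2m+1)}$ with $c$ small, which proves the claim.

**Part (b).** Use the same grid and $\eta=1/2$, but let each $v_j$ be uniform on $\{\pm\mathbf e_1\}$. Let $V^{(j)}$ be $V$ with $v_j$ flipped. The probabilities $\mu_V(H)$ and $\mu_{V^{(j)}}(H)$ differ only if $H$ separates the two points $z_j\pm t\mathbf e_1$, and then they differ by $1/(2N)$. These points have $\ell_1$ norm at most $3/4$, so in that event $|b|<\max_{l\le m}|w_l|$. Both probabilities then lie in $[\frac1{4m},1-\frac1{4m}]$.

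A halfspace separates at most one such pair on each grid line parallel to $\mathbf e_1$, and so at most $N^{1-1/m}$ pairs in total. Let $P_V$ be the law of the full transcript. For any adaptive strategy, the chain rule gives

$$\frac1N\sum_{j=1}^N\mathrm{KL}(P_V\,\|\,P_{V^{(j)}})\le CnN^{-2-1/m}\le Cnt^{2m+1}.$$

For $t=cn^{-1/(2m+1)}$ with $c$ small, this is at most $1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance between $P_V$ and $P_{V^{(j)}}$ is at most $1/2$. Every estimator therefore misses at least a quarter of the signs in expectation, and (15) gives $\mathbb EW_1\ge t/8$.

**Part (c).** Take $M=\lceil\log_2n\rceil$, $N=\lfloor K/2\rfloor$ and $t=1/(16M)$. Since $N\le2^M$, we may choose distinct $z_j\in\{\pm\frac1{2M}\}^M$. Each $\mu_V$ has $N+2M\le K$ atoms.

Lemma 6 gives $I\le CL(n\eta^2/N+1)$. Take $\eta=cN\sqrt{d/n}$, which is at most $1/2$ for $c\le1$. As $Nd\ge2M^2$, we have $I\le Nd/3$ when $c$ is small and $n$ is large. The minimax risk is therefore at least $\eta t/10\ge c'K\sqrt{d/n}/\log n$. ∎

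## E Auxiliary results

We record the published results used above.

**Fact 1** (Boucheron et al., 2005, Theorem 5.1). Let $\mathcal C$ be a class of sets with shatter coefficient $\mathsf S(\cdot)$, and let $P_n$ be the empirical measure of $n$ independent draws from $P$. With probability at least $1-\alpha$,

$$\sup_{E\in\mathcal C}\big|\sqrt{P_n(E)}-\sqrt{P(E)}\big|\le2\sqrt{\frac{\log\mathsf S(2n)+\log(8/\alpha)}n}.$$

This follows by combining the two relative deviation inequalities in the cited theorem.

**Fact 2** (Meir and Zhang, 2003). Let $f_i,g_i,B$ be real functions on a common set, with $|f_i(\nu)-f_i(\nu')|\le|g_i(\nu)-g_i(\nu')|$ for all $i,\nu,\nu'$. For independent random signs $\epsilon_i$,

$$\mathbb E\sup_\nu\Big\{B(\nu)+\sum_i\epsilon_if_i(\nu)\Big\}\le\mathbb E\sup_\nu\Big\{B(\nu)+\sum_i\epsilon_ig_i(\nu)\Big\}.$$

**Fact 3** (Harris–FKG inequality; Last and Penrose, 2017, Theorem 20.4). Let $F,G$ be bounded functionals of a Poisson process. If $F$ is nondecreasing and $G$ is nonincreasing under the addition of points, then $\mathbb E[FG]\le\mathbb EF\,\mathbb EG$.

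**Fact 4** (Wong and Shen, 1995, Theorem 1). There are universal constants $c_1,c_2,c_3,c_4>0$ with the following property. Let $X_1,\dots,X_n$ be independent with density $p_0$, and let $\mathcal F$ be a class of densities satisfying

$$\int_{\varepsilon^2/2^8}^{\sqrt2\varepsilon}\sqrt{\log N_{[\,]}(s/c_3,\mathcal F)}\,ds\le c_4\sqrt n\,\varepsilon^2.$$

Then, with probability at least $1-4e^{-c_2n\varepsilon^2}$, every $p\in\mathcal F$ with $\|\sqrt p-\sqrt{p_0}\|_2\ge\varepsilon$ satisfies $\prod_ip(X_i)/p_0(X_i)<e^{-c_1n\varepsilon^2}$.
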